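# A Direct Proof of the Bisimulation Bound for General Feature Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Comanici and Precup (2011) used the bisimulation metric to bound the error incurred when a Markov Decision Process is replaced by a model over features. We derive their theorem from a single scalar inequality, $c\le\varepsilon+\gamma c$, obtained by comparing the approximate value at one state with the true value at another. The proof uses no induction, limits or linear programming duality. It also does not need the Lipschitz property of the optimal value function, on which earlier arguments rest. That property follows as a special case. Two examples show that the constant is optimal and that the implicit assumption of nonnegative features is necessary.

## Introduction

A large Markov Decision Process (MDP) is often solved by describing its states with a few features and planning in the smaller model that they induce. Bisimulation metrics quantify what is lost in this way. Ferns, Panangaden, and Precup (2004) bounded the loss when the features form a partition. Comanici and Precup (2011) extended the bound to overlapping features, in order to justify a spectral method for constructing basis functions. Existing arguments for bounds of this kind fall into two groups.

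The first group works in two stages. One shows that a value function is Lipschitz with respect to the metric, and then uses this fact to control the error. Ferns, Panangaden, and Precup (2004, Theorems 5.1 and 5.2) carry out each stage by induction along value iteration. Comanici and Precup (2011) import the first induction through their Lemma 1, generalize the second in matrix form, and pass to the limit. The second stage can be shortened by arguing at the fixed point, as Kemertas and Aumentado-Armstrong (2021) do for partitions and a fixed policy, but the first stage remains. Li and Bertsekas (2025) and Rosas (2026) give short arguments for overlapping features in a different model, where the action is chosen before averaging over states. The former bound is stated in terms of the variation of the optimal value function. The latter assumes that the distance controls Bellman backups of the approximation. Both therefore need a separate Lipschitz estimate to yield a bound in the bisimulation metric.

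The second group uses a distance between the states of two different MDPs. Tao, Xu, and You (2025) prove by induction that such a distance bounds value differences and obeys a triangle inequality. From this they deduce a bound for aggregation onto representative states.

The aim of this paper is to prove the theorem of Comanici and Precup in one stage, with no preliminary result about value functions and no second metric. We maximize, over *pairs* of states, the difference in value minus the distance. This is the doubling of variables technique from partial differential equations (Kruzhkov 1970; Crandall and Lions 1984). We also use the Lipschitz envelope of McShane (1934), and our closing step, a triangle inequality followed by a rearrangement, resembles that of Tao, Xu, and You (2025). Our contribution is to observe that these devices remove the first stage altogether.

We first fix notation and recall the bisimulation metric. We then prove the theorem, and end with two examples that show its limits.

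## Background

Let $\langle S,A,P,R,\gamma\rangle$ be a finite MDP with discount factor $\gamma\in(0,1)$. Each action $a$ has a reward vector $R^a\in[0,1]^S$ and a transition matrix $P^a$, whose row at state $s$ is written $P^a_s$. A matrix is *stochastic* if its rows are probability vectors. Maxima and inequalities of vectors are taken entrywise. The optimal value function is the unique solution of the Bellman equation
$$V^*=\max_a\,(R^a+\gamma P^aV^*),$$
and its entries lie in $[0,1/(1-\gamma)]$ (Puterman 1994).

## Bisimulation metrics

By a *metric* we mean a nonnegative symmetric function $M$ on $S\times S$ that vanishes on the diagonal and satisfies the triangle inequality. Distinct states may be at distance zero. Call $h\in[0,1]^S$ *feasible* if $h(s)-h(t)\le M(s,t)$ for all $s,t$. The Kantorovich distance between probability vectors $p$ and $q$ is
$$T_K(M)(p,q)=\max_{h\text{ feasible}}(p-q)^Th .$$
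It is symmetric in $p$ and $q$, since $\mathbf 1-h$ is feasible whenever $h$ is.

The bisimulation metric $M^*$ is defined as the least metric satisfying
$$M^*(s,t)=\max_a\Big[(1-\gamma)|R^a_s-R^a_t|+\gamma\,T_K(M^*)(P^a_s,P^a_t)\Big] \tag{1}$$
(Ferns, Panangaden, and Precup 2004, Theorem 4.5). We use nothing about $M^*$ beyond this definition. Our only lemma is a standard fact about $T_K$, which does not involve the MDP.

**Lemma 1:** Let $M$ be a metric, and let $u,v\in[0,1]^S$ satisfy $|u(s)-v(t)|\le M(s,t)+c$ for all $s,t$. Then, for all probability vectors $p$ and $q$,
$$|p^Tu-q^Tv|\le T_K(M)(p,q)+c .$$

**Proof:** Put $h(s)=\min_t\,[v(t)+M(s,t)]$. Then $h\ge u-c\mathbf 1$ by hypothesis, and $h\le v$ by taking $t=s$. The bounds $\mathbf 0\le h\le v\le\mathbf 1$ and the triangle inequality make $h$ feasible. Hence
$$p^Tu-q^Tv\le(p-q)^Th+c\le T_K(M)(p,q)+c .$$
Exchanging $(u,p)$ with $(v,q)$ gives the other sign. □

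## Proving the bisimulation bound for general feature maps

Let $F$ be a finite set of features, and let $\Phi\in\mathbb R^{|S|\times|F|}$ be stochastic with no zero column. Let $D$ be the diagonal matrix of its column sums, so that $\Psi=D^{-1}\Phi^T$ is also stochastic. The feature MDP has state set $F$, the same actions and discount factor, and
$$P^a_\Phi=\Psi P^a\Phi,\qquad R^a_\Phi=\Psi R^a\in[0,1]^F .$$
Its optimal value function is denoted by $V^*_\Phi$.

This is the setting of Comanici and Precup (2011). Their statement lists only the condition $\Phi\mathbf 1=\mathbf 1$, but they rely on $\Phi\ge0$ both to obtain an MDP and in their inequality (7). Example 2 below shows that the theorem is false without it.

**Theorem 1** (Comanici and Precup 2011)**:** For every such $\Phi$,
$$\|\Phi V^*_\Phi-V^*\|_\infty\le\frac{\varepsilon}{(1-\gamma)^2},\qquad\text{where }\ \varepsilon=\big\|\operatorname{diag}(M^*\Phi D^{-1}\Phi^T)\big\|_\infty .$$

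**Proof:** The matrix $\Phi\Psi=\Phi D^{-1}\Phi^T$ is symmetric, so $\varepsilon=\max_s\sum_x(\Phi\Psi)_{sx}M^*(x,s)$. Put $u=(1-\gamma)\Phi V^*_\Phi$ and $v=(1-\gamma)V^*$, both in $[0,1]^S$. With $B_aw=(1-\gamma)R^a+\gamma P^aw$, the two Bellman equations give
$$u=\Phi\max_a\Psi B_au,\qquad v=\max_aB_av. \tag{2}$$

Define
$$c=\max_{s,t}\Big(|u(s)-v(t)|-M^*(s,t)\Big).$$
By Lemma 1 and then (1), for all states $x,t$ and every action $a$,
$$
\begin{aligned}
|(B_au)(x)-(B_av)(t)|&\le(1-\gamma)|R^a_x-R^a_t|+\gamma\,T_K(M^*)(P^a_x,P^a_t)+\gamma c\\
&\le M^*(x,t)+\gamma c .
\end{aligned}\tag{3}
$$
Since $\Phi$ and $\Psi$ are stochastic and $|\max_a\alpha_a-\max_a\beta_a|\le\max_a|\alpha_a-\beta_a|$, we get, for all $s,t$,
$$
\begin{aligned}
|u(s)-v(t)|&\le\sum_f\Phi_{sf}\max_a\sum_x\Psi_{fx}\,|(B_au)(x)-(B_av)(t)|&&\text{(by (2))}\\
&\le\sum_x(\Phi\Psi)_{sx}M^*(x,t)+\gamma c&&\text{(by (3))}\\
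&\le M^*(s,t)+\varepsilon+\gamma c&&\text{(triangle inequality).}
\end{aligned}\tag{4}
$$
Thus $c\le\varepsilon+\gamma c$. Taking $s=t$ in the definition of $c$ gives $\|u-v\|_\infty\le c\le\varepsilon/(1-\gamma)$. Dividing by $1-\gamma$ proves the theorem. □

The same lines prove more than was stated. Substituting the bound on $c$ into the second line of (4) gives, for all $s,t$,
$$(1-\gamma)\,|(\Phi V^*_\Phi)(s)-V^*(t)|\le(\Phi\Psi M^*)_{st}+\frac{\gamma\varepsilon}{1-\gamma}. \tag{5}$$
For $\Phi=I$ we have $\varepsilon=0$, and (5) is the Lipschitz property $(1-\gamma)|V^*(s)-V^*(t)|\le M^*(s,t)$. For a partition and $s=t$, it is the state-by-state aggregation bound. These are the statements about $V^*$ in Theorems 5.1 and 5.2 of Ferns, Panangaden, and Precup (2004), for the weights used in (1).

Note also that only the inequality "$\ge$" in (1) was used, so the theorem holds for every metric satisfying that inequality. This covers the version of (1) in which Comanici and Precup maximize over deterministic policies, because the constant policies are among them.

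## Examples

Neither example is needed for the proof. Both have two states, each absorbing under every action, and an arbitrary $\gamma\in(0,1)$.

**Example 1: the constant is optimal.** Take one action, with rewards $(0,1)^T$. Then $v=(0,1)^T$, and (1) gives $M^*(1,2)=1$. For $0<\delta<1$, let
$$\Phi=\Psi=\begin{pmatrix}1-\delta&\delta\\ \delta&1-\delta\end{pmatrix}.$$
The off-diagonal entries of $\Phi\Psi$ equal $\varepsilon=2\delta(1-\delta)$. The solution of (2) is $u=(z,1-z)^T$, where $z=(1-\varepsilon)\gamma z+\varepsilon(1-\gamma z)$. Therefore
$$\|\Phi V^*_\Phi-V^*\|_\infty=\frac{z}{1-\gamma}=\frac{\varepsilon}{(1-\gamma)(1-\gamma+2\gamma\varepsilon)} .$$
The ratio of this error to the bound in Theorem 1 tends to $1$ as $\delta\to0$.

**Example 2: nonnegativity is necessary.** Take two actions, with $R^a=(\tfrac34,\tfrac14)^T$ and $R^b=(\tfrac14,\tfrac34)^T$, and let
$$\Phi=\frac15\begin{pmatrix}3&2\\-1&6\end{pmatrix},\qquad\text{so that}\qquad\Psi=\frac14\begin{pmatrix}6&-2\\1&3\end{pmatrix}=\Phi^{-1}.$$
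Here $\Phi\mathbf 1=\mathbf 1$, and the feature model is even a valid MDP: its transition matrices equal $I$, and its rewards are $R^a_\Phi=(1,\tfrac38)^T$ and $R^b_\Phi=(0,\tfrac58)^T$. Since $\Phi\Psi=I$, we have $\varepsilon=0$. However,
$$(1-\gamma)\Phi V^*_\Phi=\Phi\,(1,\tfrac58)^T=(\tfrac{17}{20},\tfrac{11}{20})^T\neq(\tfrac34,\tfrac34)^T=(1-\gamma)V^* .$$

## Conclusion and future work

We proved the bound of Comanici and Precup, with its optimal constant, by using each of the two Bellman equations and the defining equation of the metric once. Measuring the error on pairs of states makes the Lipschitz property and the approximation bound two cases of the same inequality. It would be interesting to see whether this approach also gives a useful bound for signed features, such as Laplacian eigenvectors. By Example 2, such a bound cannot be a multiple of $\varepsilon$ alone.
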